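# Linearized augmented Lagrangian and alternating direction methods with partial SVDs of fixed rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized augmented Lagrangian and alternating direction methods for nuclear norm minimization are analyzed with exact singular value shrinkage, but they are run with partial singular value decompositions. We study the nonconvex iterations that keep only $s$ singular triplets. For an arbitrary linear operator and from every starting point, they converge to a solution of the convex problem once the shrinkage threshold exceeds an explicit number determined by $s$ and a KKT pair. If there is a strictly complementary solution $X^*$ of rank $r$, then $s=r$ is allowed, and this number is the spectral norm of $X^*$ divided by the complementarity gap. The threshold is sharp, and the $O(1/k)$ ergodic rate is retained.

With one more triplet, convergence for the equality constrained model is linear under the usual exact recovery conditions. Without strict complementarity we prove a weaker, approximate result. Global convergence extends to semidefinite programming. For smooth losses with a strictly complementary solution of rank $r$, we also obtain an $O(1/k^2)$ method that uses $r$ triplets per iteration.

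## 1. Introduction

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ be linear and let $b\in\mathbb R^p$. A low-rank matrix that explains the data $b$ is commonly sought through one of the convex models

$$\min_X\{\|X\|_*:\mathcal AX=b\},\tag{1.1}$$

$$\min_X\ \|X\|_*+\frac1{2\mu}\|\mathcal AX-b\|^2,\tag{1.2}$$

$$\min_X\{\|X\|_*:\|\mathcal AX-b\|\le\delta\},\tag{1.3}$$

where $\|\cdot\|_*$ is the nuclear norm and $\mu,\delta>0$. Yang and Yuan [20] treated all three by a linearized augmented Lagrangian method (LALM) and linearized alternating direction methods (LADMs). Each iteration shrinks the singular values of one matrix by $\theta=\tau/\beta$, where $\tau$ is the proximal parameter and $\beta$ is the penalty parameter.

Their convergence theorems require every singular value above $\theta$ to be computed. Far from the solution there can be $\min(m,n)$ of these, even if the solution has rank one. The implementation in [20, Section 6.1] therefore computes only a prescribed number of triplets. The resulting map is discontinuous, and the theorems do not cover it. This raises a basic question: do the methods still solve the convex problem if they compute no more triplets than the solution has?

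We briefly review what is known. Garber [12] and Garber and Kaplan [13] showed that truncation is harmless near a strictly complementary solution, so their results need a warm start. Inexact shrinkage can be analyzed globally if its errors are forced to decay [5], but then the rank is not controlled. Global results for rank-constrained iterations and models typically assume restricted isometry [15, 18]. Without such assumptions, the generic guarantee for Burer–Monteiro factorizations needs rank about $\sqrt{2p}$ [6], and this cannot be lowered substantially even for rank-one solutions [19]. Other global methods with low-rank steps rely on convex combinations, sketches or auxiliary semidefinite programs [2, 9, 11, 14, 21].

In this paper we answer the question affirmatively under strict complementarity. Let $X^*$ be a solution of rank $r$ with a multiplier $\lambda^*$ such that $\gamma:=1-\sigma_{r+1}(\mathcal A^*\lambda^*)>0$. We prove that the LALM and LADMs, truncated to $r$ triplets and otherwise unchanged, converge to a solution from every starting point whenever $\tau\|\mathcal A\|^2<1$ and

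$$\frac{\tau}{\beta}>\frac{\|X^*\|_2}{\gamma}.\tag{1.4}$$

Nothing else is assumed about $\mathcal A$. Since $\beta$ is free, (1.4) can always be met. The state of the iteration consists of $O((m+n)r+p)$ numbers. We determine the corresponding threshold for every larger number of triplets, and we show that it cannot be improved.

Throughout, $q=\min(m,n)$, $\sigma_i(\cdot)$ is the $i$th largest singular value, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The norm $\|\mathcal A\|$ is taken with respect to $\|\cdot\|_F$. We assume that the model under consideration has a KKT pair and that the zero matrix is not a solution.

Section 2 proves the inequality on which the paper rests. Section 3 establishes global convergence and its sharpness. Section 4 treats linear convergence and degenerate problems, and Section 5 contains the extensions. Section 6 relates the results to existing work, and Section 7 concludes.

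## 2. The truncated shrinkage operator

Let $Y=\sum_{i\le q}\sigma_iu_iv_i^\top$ be an SVD with $\sigma_1\ge\dots\ge\sigma_q$. For $\theta>0$ and $1\le s\le q$, define

$$\mathcal D^s_\theta(Y):=\sum_{i\le s}(\sigma_i-\theta)_+u_iv_i^\top .$$

If $\sigma_s=\sigma_{s+1}$, any choice of SVD is allowed. The usual shrinkage operator is $\mathcal D_\theta=\mathcal D_\theta^q$.

Put $X=\mathcal D_\theta^s(Y)$ and $Z=(Y-X)/\theta$, and write $X=\sum_i\xi_iu_iv_i^\top$ and $Z=\sum_i\zeta_iu_iv_i^\top$. Then $\zeta_i=1$ whenever $\xi_i>0$, and

$$0\le\zeta_i\le1\quad(i\le s),\qquad 0\le \zeta_i\le1+\xi_s/\theta\quad(i>s).\tag{2.1}$$

In particular,

$$\langle Z,X\rangle=\|X\|_*,\qquad\|Z\|_2\le1+\sigma_s(X)/\theta .\tag{2.2}$$

Thus $Z$ can fail to be a subgradient of the nuclear norm at $X$ only because its spectral norm may exceed one.

Now fix $X^*\ne0$ of rank $r$ and $Z^*\in\partial\|X^*\|_*$. These matrices have a simultaneous SVD

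$$X^*=\sum_{j\le q}x_jE_j,\qquad Z^*=\sum_{j\le q}z_jE_j,\qquad E_j=u_j^*(v_j^*)^\top,$$

with $x_j$ and $z_j$ nonincreasing and $z_1=\dots=z_r=1$. Let $d\ge r$ be the number of $z_j$ equal to one. We call the pair *strictly complementary* if $d=r$. If $d<q$, put $\gamma=1-z_{d+1}$. Define

$$D(X):=\|X\|_*-\langle Z^*,X\rangle\ge0$$

and

$$\Theta_s=\Theta_s(X^*,Z^*):=\max_{I\subset\{1,\dots,q\},\ |I|=s}\ \frac{\sum_{j\notin I}x_j}{\sum_{j\in I}(1-z_j)},\tag{2.3}$$

where $0/0=0$ and $a/0=\infty$ for $a>0$.

**Lemma 2.1.** *The number $\Theta_s$ is nonincreasing in $s$, and it is finite if and only if $s\ge d$. If $d<q$, then*

$$\Theta_d=\frac{\|X^*\|_2}{\gamma},\qquad\Theta_s\le\frac{\|X^*\|_*}{(s-d+1)\gamma}\quad(s\ge d).$$

*Proof.* Removing an index from $I$ cannot decrease the quotient in (2.3), which gives monotonicity. Clearly $\Theta_q=0$. If $s<d$, a set $I\subset\{2,\dots,d\}$ gives the value $\infty$.

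Let $d\le s<q$, and suppose that $I$ omits $\ell$ of the indices $1,\dots,r$. For $\ell=0$ the numerator vanishes. For $\ell\ge1$, the set $I$ contains at least $s-d+\ell$ indices larger than $d$. The quotient is then at most
$$\frac{\min\{\ell x_1,\|X^*\|_*\}}{(s-d+\ell)\gamma}.$$
This proves both upper bounds. For $s=d$, the set $I=\{2,\dots,d+1\}$ attains $x_1/\gamma$. □

The next lemma is the main tool. Seen from $X^*$, the error caused by truncation is at most a fixed multiple of $D(X)$, however far $Y$ is from the solution.

**Lemma 2.2.** *Let $s\ge d$ and $\theta>0$. For every $Y$, the matrices $X=\mathcal D_\theta^s(Y)$ and $Z=(Y-X)/\theta$ satisfy*

$$\langle Z,X^*\rangle-\|X^*\|_*\le\frac{\Theta_s}{\theta}\,D(X).\tag{2.4}$$

*Equivalently,*

$$\langle Z-Z^*,X-X^*\rangle\ge\Big(1-\frac{\Theta_s}\theta\Big)D(X).\tag{2.5}$$

*Proof.* Put $B_{ij}=(u_i^\top u_j^*)(v_i^\top v_j^*)$ and $c_{ij}=\theta\zeta_ix_j+\Theta_s\xi_iz_j\ge0$. Then

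$$\theta\langle Z,X^*\rangle+\Theta_s\langle X,Z^*\rangle=\sum_{i,j}B_{ij}c_{ij}.$$

By the Cauchy–Schwarz and Bessel inequalities, all row and column sums of $(|B_{ij}|)$ are at most one. Such a matrix is dominated entrywise by a doubly stochastic matrix. By Birkhoff's theorem, the right side is therefore at most $\sum_ic_{i\pi(i)}$ for some permutation $\pi$.

Let $I=\pi(\{1,\dots,s\})$ and subtract $\theta\|X^*\|_*+\Theta_s\|X\|_*$. Using (2.1) and $\xi_i\ge\xi_s$ for $i\le s$, we obtain

$$\begin{aligned}\theta\big(\langle Z,X^*\rangle-\|X^*\|_*\big)-\Theta_sD(X)&\le\sum_i\theta(\zeta_i-1)x_{\pi(i)}-\Theta_s\sum_{i\le s}\xi_i(1-z_{\pi(i)})\\&\le\xi_s\Big(\sum_{j\notin I}x_j-\Theta_s\sum_{j\in I}(1-z_j)\Big)\le0 .\end{aligned}$$

This is (2.4). By (2.2), the left side of (2.5) equals $D(X)-(\langle Z,X^*\rangle-\|X^*\|_*)$. □

## 3. Truncated LALM and LADMs for (1.1)–(1.3)

### 3.1. The methods

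Each model minimizes $F(X):=\|X\|_*+g(\mathcal AX-b)$. Here $g$ is, respectively, the indicator function of $\{0\}$, the function $\|\cdot\|^2/(2\mu)$, or the indicator function of the ball of radius $\delta$. Let $F^*$ be the optimal value, and let

$$L(X,w,\lambda):=\|X\|_*+g(w)-\langle\lambda,\mathcal AX-w-b\rangle .$$

A KKT pair $(X^*,\lambda^*)$ satisfies $\mathcal A^*\lambda^*\in\partial\|X^*\|_*$ and $-\lambda^*\in\partial g(\mathcal AX^*-b)$. Every solution forms a KKT pair with every multiplier. For a given pair, we use the notation of Section 2 with $Z^*=\mathcal A^*\lambda^*$. The subgradient inequality for $g$ gives

$$L(X,w,\lambda^*)-F^*\ge D(X)\ge0.\tag{3.1}$$

Fix $\beta>0$ and $0<\tau<1/\|\mathcal A\|^2$, and put $\theta=\tau/\beta$. Given rank caps $s_k$, we consider the scheme

$$\begin{aligned}w^{k+1}&=\arg\min_w\ g(w)+\langle\lambda^k,w\rangle+\tfrac\beta2\|\mathcal AX^k-w-b\|^2,\\ \tilde\lambda^k&=\lambda^k-\beta(\mathcal AX^k-w^{k+1}-b),\\ X^{k+1}&=\mathcal D_\theta^{s_k}(Y^k),\qquad Y^k:=X^k+\theta\mathcal A^*\tilde\lambda^k,\\ \lambda^{k+1}&=\lambda^k-\beta(\mathcal AX^{k+1}-w^{k+1}-b).\end{aligned}\tag{3.2}$$

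For $s_k=q$, these are the schemes (3.7), (4.7) and (4.20) of [20]. For small $s_k$, the iterate $X^k$ is stored in factored form, and an iterative partial SVD routine needs only products of $Y^k$ and its transpose with vectors.

### 3.2. Convergence analysis

As in [20], we write $u=(X,\lambda)$ and $\|u\|_G^2=\|X\|_F^2/\theta+\|\lambda\|^2/\beta$. Put $\nu=1-\sqrt\tau\|\mathcal A\|>0$ and

$$Z^{k+1}:=\frac{Y^k-X^{k+1}}\theta=\mathcal A^*\tilde\lambda^k-\frac{X^{k+1}-X^k}{\theta},\qquad e_{k}(X):=\langle Z^{k},X\rangle-\|X\|_* .\tag{3.3}$$

We first derive the contraction inequality of [20] with the truncation error kept.

**Lemma 3.1.** *For every $u^\circ=(X^\circ,\lambda^\circ)$ with $F(X^\circ)<\infty$,*

$$\begin{aligned}\|u^k-u^\circ\|_G^2-\|u^{k+1}-u^\circ\|_G^2\ge{}&\nu\|u^{k+1}-u^k\|_G^2\\&+2\big[L(X^{k+1},w^{k+1},\lambda^\circ)-F(X^\circ)-e_{k+1}(X^\circ)\big].\end{aligned}\tag{3.4}$$

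*Proof.* Write $\Delta u=(\Delta X,\Delta\lambda)=u^{k+1}-u^k$ and $w^\circ=\mathcal AX^\circ-b$, and let

$$M=\langle Z^{k+1}-\mathcal A^*\lambda^\circ,X^{k+1}-X^\circ\rangle+\langle\lambda^\circ-\tilde\lambda^k,w^{k+1}-w^\circ\rangle .$$

The $w$-step gives $-\tilde\lambda^k\in\partial g(w^{k+1})$. Together with (2.2), this shows that $M$ is at least the bracket in (3.4).

Next, $\mathcal A(X^{k+1}-X^\circ)-(w^{k+1}-w^\circ)=-\Delta\lambda/\beta$ and $\tilde\lambda^k=\lambda^{k+1}+\beta\mathcal A\Delta X$. Hence (3.3) yields

$$M=-\langle\Delta u,u^{k+1}-u^\circ\rangle_G-\langle\Delta\lambda,\mathcal A\Delta X\rangle .$$

The left side of (3.4) therefore equals $2M+R_k$, where

$$R_k=\|\Delta u\|_G^2+2\langle\Delta\lambda,\mathcal A\Delta X\rangle\ge\big(1-\sqrt{\theta\beta}\,\|\mathcal A\|\big)\|\Delta u\|_G^2=\nu\|\Delta u\|_G^2.\qquad\square$$

We can now prove the main result.

**Theorem 3.2.** *Let $u^*=(X^*,\lambda^*)$ be a KKT pair of (1.1), (1.2) or (1.3), and suppose that $\theta>\Theta_s$. Run (3.2) from any $u^0$ with any caps $s_k\ge s$. Put $\varepsilon=1-\Theta_s/\theta$ and $\mathcal E=\|u^0-u^*\|_G^2$.*

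*(a) The sequence $\{X^k\}$ converges to a solution.*

*(b) The averages $(\bar X^K,\bar w^K)=K^{-1}\sum_{k=1}^K(X^k,w^k)$ satisfy*

$$\|\mathcal A\bar X^K-\bar w^K-b\|\le\frac{2\sqrt{\mathcal E/\beta}}K,\qquad\big|\|\bar X^K\|_*+g(\bar w^K)-F^*\big|\le\frac{\mathcal E}{2\varepsilon K}+\frac{2\|\lambda^*\|\sqrt{\mathcal E/\beta}}K .$$

*(c) If $s>d$, then $\{\lambda^k\}$ converges to a multiplier.*

*(d) For (1.2) and (1.3), $\lambda^k\to\lambda^*$, and $X^{k+1}=\mathcal D_\theta(Y^k)$ for all large $k$.*

*Proof.* Let $\Gamma_k=L(X^k,w^k,\lambda^*)-F^*$. Lemmas 2.1 and 2.2 and (3.1) give $e_k(X^*)\le(1-\varepsilon)\Gamma_k$. Lemma 3.1 then yields

$$\|u^k-u^*\|_G^2-\|u^{k+1}-u^*\|_G^2\ge\nu\|u^{k+1}-u^k\|_G^2+2\varepsilon\Gamma_{k+1}.\tag{3.5}$$

(a) By (3.5), $\{u^k\}$ is bounded, $u^{k+1}-u^k\to0$ and $\Gamma_k\to0$. Hence $\mathcal AX^k-w^k-b\to0$ and $\|X^k\|_*+g(w^k)\to F^*$. Since $g$ is lower semicontinuous, every cluster point of $\{X^k\}$ is a solution.

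A cluster point need not satisfy the hypothesis on $\theta$, so the usual uniqueness argument needs a modification. Let $\hat X$ be any solution, and put $X_t=X^*+t(\hat X-X^*)$ for $0\le t\le1$. Then $(X_t,\lambda^*)$ is a KKT pair, so $\operatorname{rank}X_t\le d$. As $s\ge d$, a denominator in (2.3) can vanish only for $I=\{1,\dots,d\}$, and then the numerator vanishes too. Thus $\Theta_s(X_t,Z^*)$ is continuous in $t$, and it is smaller than $\theta$ for some $t>0$.

By (3.5), both $\|u^k-u^*\|_G^2$ and $\|u^k-(X_t,\lambda^*)\|_G^2$ converge. Taking their difference shows that $\langle X^k,\hat X-X^*\rangle$ converges. If $\hat X_1$ and $\hat X_2$ are cluster points, it follows that $\langle\hat X_1-\hat X_2,\hat X_i-X^*\rangle=0$ for $i=1,2$. Hence $\hat X_1=\hat X_2$. Denote the limit by $X^\infty$.

(b) We have $\mathcal A\bar X^K-\bar w^K-b=(\lambda^0-\lambda^K)/(\beta K)$ and $\|\lambda^k-\lambda^*\|^2\le\beta\mathcal E$. This gives the first bound. Summing (3.5) and using convexity gives $0\le L(\bar X^K,\bar w^K,\lambda^*)-F^*\le\mathcal E/(2\varepsilon K)$, and the second bound follows.

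(c) Both $\tilde\lambda^k-\lambda^{k+1}$ and $Z^{k}-\mathcal A^*\lambda^{k}$ tend to zero. By (2.2) and the closedness of $\partial g$, every cluster point $\hat\lambda$ of $\{\lambda^k\}$ satisfies

$$-\hat\lambda\in\partial g(\mathcal AX^\infty-b),\quad\langle\mathcal A^*\hat\lambda,X^\infty\rangle=\|X^\infty\|_*,\quad\|\mathcal A^*\hat\lambda\|_2\le1+\sigma_s(X^\infty)/\theta .\tag{3.6}$$

If $s>d$, then $\sigma_s(X^\infty)=0$, so $\hat\lambda$ is a multiplier. For $\lambda^\circ=\lambda^*+\varepsilon(\hat\lambda-\lambda^*)$ we then have
$$L(X^k,w^k,\lambda^\circ)-F^*\ge(1-\varepsilon)\Gamma_k\ge e_k(X^*).$$
By Lemma 3.1, $\|u^k-(X^*,\lambda^\circ)\|_G$ converges. Hence $\langle\lambda^k,\hat\lambda-\lambda^*\rangle$ converges, and the cluster point is unique as in (a).

(d) The multiplier $\lambda^*\neq0$ also satisfies (3.6). For (1.2), the first relation determines $\hat\lambda$. For (1.3), it confines $\hat\lambda$ to the ray through $\lambda^*$, and the second relation gives $\hat\lambda=\lambda^*$. In both cases $Y^k\to X^\infty+\theta Z^*$. Only $d$ singular values of this limit are at least $\theta$. Since $s_k\ge d$, truncation eventually discards nothing. □

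By Lemma 2.1, the theorem can be read in two ways. For a strictly complementary pair, the cap $s=r$ suffices under (1.4). For an *arbitrary* $\beta$, the cap

$$s=\min\Big\{q,\ d+\Big\lfloor\frac{\beta\|X^*\|_*}{\tau\gamma}\Big\rfloor\Big\}$$

suffices. The rank prediction rule of [20, Section 6.1] is covered if its prediction is never allowed to fall below $s$.

**Remark 3.3.** For (1.1), parts (a)–(c) also hold for $\tau=1/\|\mathcal A\|^2$, the value used in the experiments of [20]. In the proof of Lemma 3.1,
$$R_k=\big(\|\Delta X\|_F^2/\theta-\beta\|\mathcal A\Delta X\|^2\big)+\beta\|\mathcal AX^k-b\|^2,$$
and both terms are nonnegative. Their summability gives first $\mathcal AX^k\to b$ and then $u^{k+1}-u^k\to0$, which is all that the proof needs. When $\mathcal A\mathcal A^*=\mathcal I$, this case is the truncated version of the exact alternating direction method [20, (2.11)].

### 3.3. Sharpness of the threshold

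No smaller function of $X^*$, $Z^*$ and $s$ can replace $\Theta_s$ in Theorem 3.2, at least when $Z^*$ has full rank.

**Theorem 3.4.** *Let $X^*\ne0$, let $Z^*\in\partial\|X^*\|_*$ have rank $q$, and let $d\le s<q$. There is an instance of (1.1) with $\mathcal A\mathcal A^*=\mathcal I$, unique solution $X^*$, and $Z^*$ in the range of $\mathcal A^*$, on which (3.2) with $s_k\equiv s$ behaves as follows. If $\theta>\Theta_s$, then $X^k\to X^*$ from every starting point. If $\theta<\Theta_s$, there is a fixed point $(X,\lambda)$ with $X\ne X^*$.*

*Proof.* Here $0<\Theta_s<\infty$. Let $I$ attain the maximum in (2.3), and put

$$t=\frac{\|X^*\|_*}{\sum_{j\in I}z_j},\qquad X=t\sum_{j\in I}E_j,\qquad Z=\sum_{j\in I}E_j+\Big(1+\frac t{\Theta_s}\Big)\sum_{j\notin I}E_j .$$

Then $\langle Z^*,X\rangle=\|X^*\|_*=\langle Z^*,X^*\rangle$, and

$$\langle Z,X^*\rangle=\|X^*\|_*+t\sum_{j\in I}(1-z_j)=ts=\langle Z,X\rangle .$$

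Choose $\mathcal A$ with $\mathcal A\mathcal A^*=\mathcal I$ and kernel spanned by $X-X^*$, and set $b=\mathcal AX^*$. Both $Z$ and $Z^*$ are orthogonal to this kernel, so they lie in the range of $\mathcal A^*$.

Some $j\in I$ has $z_j<1$, and hence $x_j=0$. For $c\neq0$, the feasible matrix $X^*+c(X-X^*)$ is a combination of $E_1,\dots,E_q$ with nonzero coefficient at this $j$. Its nuclear norm therefore exceeds its inner product with $Z^*$, which is $\|X^*\|_*$. So $X^*$ is the unique solution, and Theorem 3.2 settles the case $\theta>\Theta_s$.

Now let $\theta<\Theta_s$ and $\lambda=\mathcal AZ$. The matrix $X+\theta Z$ has singular value $\theta+t$ on $I$, and the smaller singular value $\theta+t\theta/\Theta_s$ off $I$. Thus $\mathcal D_\theta^s(X+\theta Z)=X$. Since $\mathcal AX=b$ and $\mathcal A^*\lambda=Z$, the pair $(X,\lambda)$ is a fixed point. □

### 3.4. A note on $\beta$

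The number $\Theta_s$ is not known in advance. With one spare triplet, it does not have to be estimated. For $j=0,1,\dots$, run (3.2) from $u^0=0$ with $s_k\equiv s$ and $\beta=2^{-j}\beta_0$, and abandon run $j$ as soon as $\sum_k\sigma_s(X^k)>4^j$.

**Corollary 3.5.** *Suppose that $s>d$ for some KKT pair. For every $\beta_0>0$, only finitely many runs are abandoned, and the last run converges to a KKT pair.*

*Proof.* Von Neumann's trace inequality gives $D(X)\ge\sum_i\sigma_i(X)(1-z_i)\ge\gamma\sigma_s(X)$. Once $\theta\ge2\Theta_s$, (3.1) and (3.5) yield $\sum_k\sigma_s(X^k)\le\mathcal E/\gamma=O(2^j)$. Hence some run is never abandoned.

In that run $\sum_k\sigma_s(X^k)<\infty$. For every KKT pair $u^\circ$, (2.2) gives $e_k(X^\circ)\le\sigma_s(X^k)\|X^\circ\|_*/\theta$. By Lemma 3.1, $\|u^k-u^\circ\|_G$ converges and $u^{k+1}-u^k\to0$. Since $\sigma_s(X^k)\to0$, the argument for (3.6) shows that every cluster point is a KKT pair. Taking one of them as $u^\circ$ finishes the proof. □

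## 4. Linear convergence and degenerate problems

### 4.1. Linear convergence for (1.1)

Let $X^*=U\Sigma V^\top$ be a compact SVD, let $E=UV^\top$, and let $T$ be the space of all matrices $UM^\top+NV^\top$. We write $\mathcal P_T$ and $\mathcal P_{T^\perp}$ for the orthogonal projections. The standard sufficient conditions for exact recovery [7] ask for $\lambda^*$ and $\alpha,\gamma>0$ such that

$$\mathcal P_T\mathcal A^*\lambda^*=E,\qquad\|\mathcal P_{T^\perp}\mathcal A^*\lambda^*\|_2=1-\gamma,\qquad\|\mathcal AH\|\ge\alpha\|H\|_F\quad(H\in T).\tag{4.1}$$

The multiplier need not be unique, and the limit of $\lambda^k$ need not be strictly complementary. Convergence is nevertheless linear.

**Theorem 4.1.** *Consider (1.1) with $b=\mathcal AX^*$, and assume (4.1). Let $s_k\ge s\ge r+1$ and $\theta>\Theta_s$. From every starting point,*
$$\|X^k-X^*\|_F\le C\rho^k\qquad(k\ge0),$$
*where $C$ and $\rho<1$ depend only on $\tau,\beta,\|\mathcal A\|,\alpha,\gamma,\sigma_r(X^*),\varepsilon$ and $\mathcal E$.*

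*Proof.* All constants below depend only on the listed quantities. The set of multipliers is
$$\Lambda=\{\lambda:\mathcal P_T\mathcal A^*\lambda=E,\ \|\mathcal P_{T^\perp}\mathcal A^*\lambda\|_2\le1\}.$$
Let $\omega_k$ be the $G$-distance from $u^k$ to $\{X^*\}\times\Lambda$. Fix $k$ and write
$$X=X^{k+1},\quad Z=Z^{k+1},\quad h=\|X-X^*\|_F,\quad\Delta=\|u^{k+1}-u^k\|_G .$$
By (3.5), the quantities $h$, $\Delta$, $\|\lambda^{k+1}-\lambda^*\|$ and $\|\tilde\lambda^k-\lambda^*\|$ are bounded by a constant. By (3.2) and (3.3), $\|\mathcal AX-b\|$ and $\|Z-\mathcal A^*\lambda^{k+1}\|_F$ are at most $C\Delta$. Since $s>r$, we have $\sigma_{s_k}(X)\le h$, and so $\|Z\|_2\le1+h/\theta$.

*Step 1: $h\le C\Delta$.* From $\|X\|_*\ge\langle E,X\rangle+\|\mathcal P_{T^\perp}X\|_*$ we get $D(X)\ge\gamma\|\mathcal P_{T^\perp}X\|_*$. By (2.5) and (3.3),
$$\varepsilon D(X)\le\langle\tilde\lambda^k-\lambda^*,\mathcal AX-b\rangle-\langle X-X^k,X-X^*\rangle/\theta\le C\Delta .$$
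The claim follows because $\alpha\|\mathcal P_T(X-X^*)\|_F\le\|\mathcal AX-b\|+\|\mathcal A\|\|\mathcal P_{T^\perp}X\|_F$.

*Step 2: $\omega_{k+1}\le C\Delta$.* With $|X|=(X^\top X)^{1/2}$, we have $Z^\top X=|X|$ and $E^\top X^*=|X^*|$. Hence
$$(Z-E)^\top X^*=Z^\top(X^*-X)+|X|-|X^*| .$$
The Araki–Yamagami inequality [3] states that $\||X|-|X^*|\|_F\le\sqrt2\,\|X-X^*\|_F$. It follows that $\|U^\top(Z-E)\|_F\le Ch$, and likewise $\|(Z-E)V\|_F\le Ch$. Thus $\|\mathcal P_T\mathcal A^*\lambda^{k+1}-E\|_F\le C\Delta$.

By (4.1), $\mathcal P_T\mathcal A^*$ has a right inverse on $T$ of norm at most $1/\alpha$. So there is $\lambda'$ within $C\Delta$ of $\lambda^{k+1}$ with $\mathcal P_T\mathcal A^*\lambda'=E$ and $\|\mathcal P_{T^\perp}\mathcal A^*\lambda'\|_2\le1+C_1\Delta$. For $t=C_1\Delta/(\gamma+C_1\Delta)$, the point $(1-t)\lambda'+t\lambda^*$ belongs to $\Lambda$ and lies within $C\Delta$ of $\lambda^{k+1}$. With Step 1, this proves the claim.

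*Step 3: the truncation error is cubic.* Let $N=\sum_{i>s_k}(\zeta_i-1)_+u_iv_i^\top$. Then $\|Z-N\|_2\le1$, $\|N\|_2\le h/\theta$, $N^\top X=0$ and $XN^\top=0$. Using $X^*=X^*(X^*)^\dagger X^*$, we obtain
$$e_{k+1}(X^*)\le\langle N,X^*\rangle=\big\langle N,(X^*-X)(X^*)^\dagger(X^*-X)\big\rangle\le\frac{h^3}{\theta\sigma_r(X^*)} .$$

*Step 4: contraction.* Let $u^\circ=(X^*,\lambda^\circ)$ be the point of $\{X^*\}\times\Lambda$ nearest to $u^k$. Lemma 3.1 and Steps 1 and 3 give

$$\omega_{k+1}^2\le\omega_k^2-\nu\Delta^2+Ch^3\le\omega_k^2-(\nu-C_2\Delta)\Delta^2 .\tag{4.2}$$

If $C_2\Delta\le\nu/2$, Step 2 yields $\omega_{k+1}\le\rho\,\omega_k$ with a constant $\rho\in(0,1)$. By (3.5), at most $4C_2^2\mathcal E/\nu^3$ iterations violate this condition.

It remains to show that $\omega_{k+1}\le C\omega_k$ at those iterations. The matrix $X$ is a best approximation of $\mathcal D_\theta(Y^k)$ of rank at most $s_k$, so $h\le2\|\mathcal D_\theta(Y^k)-X^*\|_F$. Since $X^*=\mathcal D_\theta(X^*+\theta\mathcal A^*\lambda^\circ)$ and $\mathcal D_\theta$ is nonexpansive, $h\le C\omega_k$. As $h$ is bounded, the first inequality in (4.2) gives the required estimate. □

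### 4.2. Problems without strict complementarity

If strict complementarity fails, $d$ exceeds the rank of every solution. The cap can still be kept at the largest rank of a solution, at the price of a weaker conclusion.

**Theorem 4.2.** *Consider any of (1.1)–(1.3) with $\mathcal A$ surjective, and suppose that all solutions have rank at most $s$. Fix $\tau$. For every $\eta>0$ there is $\beta_\eta>0$ such that, for all $\beta\le\beta_\eta$, all starting points and all caps $s_k\ge s$, the set of $k$ for which $X^k$ is farther than $\eta$ from the solution set has upper density at most $\eta$.*

*Proof.* Take $X^*$ in the relative interior of the solution set, define $E$ as above, and put $\varphi(X)=\|X\|_*-\langle E,X\rangle\ge0$. In each model the nuclear norm is constant on the solution set. On that set, $\varphi$ is therefore affine and nonnegative, and it vanishes at a relative interior point. Hence $\varphi$ vanishes at every solution.

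Let $t=\|X^*\|_2/\theta$, which is proportional to $\beta$, and assume $t\le1/4$. Lemmas 2.1 and 2.2, applied to the pair $(X^*,E)$, give $e_k(X^*)\le t\varphi(X^k)$.

Consider the convex function
$$F(X)-t\varphi(X)=(1-t)\|X\|_*+t\langle E,X\rangle+g(\mathcal AX-b).$$
It is at least $\|X\|_*/2$, so it has a minimizer $X_t$, with value $F_t^*\le F^*$. As $t\to0$, the $X_t$ remain bounded and their cluster points are solutions. Consequently
$$0\le F^*-F_t^*\le t\varphi(X_t)=o(t).$$
Since $\mathcal A$ is surjective, the perturbed problem has a multiplier $\lambda_t$. It satisfies $\|\mathcal A^*\lambda_t\|_2\le1$, so it is bounded uniformly in $t$.

Put $\Gamma_k^t=L(X^k,w^k,\lambda_t)-t\varphi(X^k)-F_t^*\ge0$. Summing (3.4) with $u^\circ=(X^*,\lambda_t)$ gives

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\Big(\nu\beta\|\mathcal AX^k-w^k-b\|^2+2\Gamma_k^t\Big)\le2(F^*-F_t^*)=o(\beta).\tag{4.3}$$

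Moreover,
$$(1-2t)\|X^k\|_*+g(w^k)\le F^*+\Gamma_k^t+\|\lambda_t\|\,\|\mathcal AX^k-w^k-b\| .$$
By compactness and lower semicontinuity, there is $\eta'>0$ such that $X^k$ is within $\eta$ of the solution set whenever $t$, $\Gamma_k^t$ and $\|\mathcal AX^k-w^k-b\|$ are all at most $\eta'$. By (4.3) and Markov's inequality, the upper density of the remaining indices tends to zero with $\beta$, uniformly in the starting point and the caps. □

## 5. Extensions

### 5.1. Semidefinite programming

Let $\mathcal A$ now act on symmetric $n\times n$ matrices, and consider

$$\min_X\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\}.\tag{5.1}$$

Let $\Pi^s(Y)$ keep the positive parts of the $s$ largest eigenvalues of $Y$ and set the others to zero. With $\tau$, $\beta$ and $\theta$ as before, the truncated LALM is

$$\begin{aligned}X^{k+1}&=\Pi^s\big(X^k-\tau\mathcal A^*(\mathcal AX^k-b)+\theta(\mathcal A^*\lambda^k-C)\big),\\ \lambda^{k+1}&=\lambda^k-\beta(\mathcal AX^{k+1}-b).\end{aligned}\tag{5.2}$$

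Let $(X^*,\lambda^*)$ be a KKT pair with $X^*\ne0$, and put $S^*=C-\mathcal A^*\lambda^*$. Define $\Theta_s$ by (2.3), taking for $x_j$ the eigenvalues of $X^*$ in decreasing order and for $1-z_j$ those of $S^*$ in increasing order. Lemma 2.1 holds with $d=\dim\ker S^*$ and with $\gamma$ the smallest positive eigenvalue of $S^*$.

**Theorem 5.1.** *If $\theta>\Theta_s$, then from every starting point the iterates $X^k$ of (5.2) converge to a solution of (5.1). The bounds of Theorem 3.2(b) hold for the residual and the objective of (5.1). In particular, if $\operatorname{rank}X^*=r<n$ and $\operatorname{rank}S^*=n-r$, then $s=r$ suffices when $\theta>\|X^*\|_2/\gamma$. If in addition $C=0$, then $s=r$ suffices for every $\beta>0$.*

*Proof.* Let $X=\Pi^s(Y)$ and $Z=C+(Y-X)/\theta$, so that $\langle Z,X\rangle=\langle C,X\rangle$. Let $P$ project onto the $s$ selected eigenvectors, and let $\xi_s$ be the $s$th eigenvalue of $X$. Then $X\succeq\xi_sP$ and $Y-X\preceq\xi_s(I-P)$.

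The number $\langle P,X^*+\Theta_sS^*\rangle$ is at least the sum of the $s$ smallest eigenvalues of $X^*+\Theta_sS^*$. Since $X^*S^*=0$, the definition of $\Theta_s$ shows that this sum is at least $\operatorname{tr}X^*$. Hence

$$\theta\langle Z-C,X^*\rangle\le\xi_s\langle I-P,X^*\rangle\le\xi_s\Theta_s\langle P,S^*\rangle\le\Theta_s\langle X,S^*\rangle .$$

This is (2.4) with $\|\cdot\|_*$ replaced by $\langle C,\cdot\rangle$ on the semidefinite cone, and with $D(X)=\langle S^*,X\rangle$. Along (5.2) we again have $Z^{k+1}=\mathcal A^*\tilde\lambda^k-(X^{k+1}-X^k)/\theta$, and every solution has rank at most $d$. The proofs of Lemma 3.1 and Theorem 3.2(a),(b) now apply with this replacement.

If $C=0$, then $c\lambda^*$ is a multiplier for every $c>0$, and its threshold is $\Theta_s/c$. This gives the last assertion. □

### 5.2. An accelerated method

Let $F=f+\|\cdot\|_*$, where $f$ is convex with an $L_f$-Lipschitz gradient. This includes (1.2). In the accelerated method of Auslender and Teboulle [4], the shrinkage threshold grows with $k$, so it eventually exceeds $\Theta_s$ without any tuning. Put $\theta_k=k/(2L_f)$ and $a_k=k(k+1)/(4L_f)$. Starting from $X^0=\bar X^0=0$, iterate

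$$\begin{aligned}Q^k&=(a_{k-1}\bar X^{k-1}+\theta_kX^{k-1})/a_k,\\ X^k&=\mathcal D^s_{\theta_k}\big(X^{k-1}-\theta_k\nabla f(Q^k)\big),\\ \bar X^k&=(a_{k-1}\bar X^{k-1}+\theta_kX^k)/a_k .\end{aligned}$$

Each step uses $s$ triplets, although the average $\bar X^k$ may have larger rank.

**Theorem 5.2.** *Let $X^*\ne0$ minimize $F$, let $Z^*=-\nabla f(X^*)$, and let $s\ge d$. Then, for all $k\ge1$,*

$$F(\bar X^k)-F(X^*)\le\frac{4L_f(1+8L_f\Theta_s)^2\|X^*\|_F^2}{k(k+1)} .$$

*Proof.* Put $R=\|X^*\|_F$, $h_k=\|X^k-X^*\|_F$ and $Z^k=(X^{k-1}-X^k)/\theta_k-\nabla f(Q^k)$. Since $L_f\theta_k^2\le a_k$, the descent lemma at $Q^k$ and convexity give

$$a_kf(\bar X^k)\le a_{k-1}f(\bar X^{k-1})+\theta_kf(X^*)+\theta_k\langle\nabla f(Q^k),X^k-X^*\rangle+\tfrac12\|X^k-X^{k-1}\|_F^2 .$$

In terms of $B(X)=f(X)-f(X^*)+\langle Z^*,X-X^*\rangle\ge0$, this reads

$$a_kB(\bar X^k)+\tfrac12h_k^2\le a_{k-1}B(\bar X^{k-1})+\tfrac12h_{k-1}^2-\theta_k\langle Z^k-Z^*,X^k-X^*\rangle .$$

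Thus $\Phi_k:=a_kB(\bar X^k)+\frac12h_k^2+\frac12\sum_{j\le k}\theta_jD(X^j)$ satisfies

$$\Phi_k-\Phi_{k-1}\le\theta_k\big(\langle Z^k,X^*\rangle-\|X^*\|_*\big)-\tfrac12\theta_kD(X^k).$$

By Lemma 2.2, the right side is nonpositive for $k\ge4L_f\Theta_s$. For every $k$, (2.2) bounds it by
$$\sigma_s(X^k)\|X^*\|_*\le\frac{R+h_k}{\sqrt s}\,\sqrt r\,R\le R(R+h_k).$$
With $y_k=\sqrt{2\Phi_k}/R\ge h_k/R$, we obtain $y_0=1$ and $(y_k-1)^2\le y_{k-1}^2+3$. Induction gives $y_k\le1+2k$. Hence $y_k\le1+8L_f\Theta_s$ for all $k$. Finally, $F(\bar X^k)-F(X^*)=B(\bar X^k)+D(\bar X^k)\le2\Phi_k/a_k$ by convexity of $D$. □

## 6. Connections to existing work

### 6.1. Connections to truncated proximal methods

The closest results are those of Garber [12] and Garber and Kaplan [13]. They identified the complementarity gap as the quantity that governs truncation, and they proved that truncated and exact steps coincide near a solution. In Theorems 3.2, 5.1 and 5.2 the two steps may differ greatly, and the starting point need not be near a solution. Lemma 2.2 charges the discrepancy to the term $D(X)$, which the contraction proof of [20] discards.

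Liu and Barber [17] also compare a thresholding step with a fixed sparse or low-rank point, but they absorb the error by restricted strong convexity. The averaging argument in Theorem 3.2(b) is standard for primal-dual methods [8]. For untruncated splitting methods, local linear convergence near strictly complementary points is established in [10, 16].

It matters that $\theta$ can be chosen independently of $\tau$. Consider the truncated forward-backward iteration $X\mapsto\mathcal D^1_{\tau\mu}(X-\tau\mathcal A^*(\mathcal AX-b))$ for (1.2), with
$$m=n=2,\qquad\mathcal AX=X_{11}+X_{22}/2,\qquad b=1,\qquad\mu=1/4 .$$
The solution is $\operatorname{diag}(3/4,0)$, but $\operatorname{diag}(0,1)$ is a fixed point for every step $\tau<2/\|\mathcal A\|^2$. Here $Z^*=\operatorname{diag}(1,1/2)$, so the rank-one LADM converges from every starting point as soon as $\tau/\beta>3/2$.

### 6.2. Connections to factorization and low-storage methods

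Scheme (5.2) stores as much as a Burer–Monteiro method of rank $s$. For MaxCut constraints and factorization ranks up to about $\sqrt{2p}$, Waldspurger and Waters [19] found sets of costs of positive measure with a rank-one solution and spurious second-order critical points. Theorem 5.1 shows that the rank of the solution is enough for (5.2) with small $\beta$ under strict complementarity, which is a generic property of semidefinite programs [1]. The two results are consistent because a partial eigendecomposition is a nonlocal step on the set of low-rank matrices.

The methods of [2, 14] use rank-$r$ SVDs globally, but their rates need curvature assumptions, and their iterates are convex combinations whose rank can grow. Spectral bundle methods [9] solve a small quadratic semidefinite program at each step. The low-storage methods of [11, 21] reconstruct the primal matrix from a dual vector or a sketch. In Theorems 3.2(a) and 5.1, the stored low-rank iterate itself converges to a solution.

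## 7. Conclusions

Under strict complementarity and for sufficiently small $\beta$, the LALM and LADMs need only as many singular triplets as the solution has, at every iteration and from every starting point. The sharp trade-off between the number of triplets and the penalty parameter is given by (2.3). The same inequality yields linear convergence for (1.1) under (4.1) with one spare triplet, a fixed-rank method for semidefinite programming, and an accelerated method for smooth losses.

Three questions remain open. We assumed that the retained triplets are computed exactly. We did not analyze rank prediction rules that may fall below the rank of the solution. Finally, when the cap is below $d$ for every KKT pair, Theorem 4.2 gives only approximate convergence, and we do not know whether exact convergence holds for a fixed small $\beta$.

## References

1. F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program., 77 (1997).
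2. Z. Allen-Zhu, E. Hazan, W. Hu and Y. Li, *Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls*, NeurIPS, 2017.
3. H. Araki and S. Yamagami, *An inequality for Hilbert–Schmidt norm*, Comm. Math. Phys., 81 (1981).
4. A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim., 16 (2006).
5. S. Bellavia, L. Bertini, D. Palitta and M. Porcelli, *Convergence analysis of the inexact singular value thresholding algorithm*, arXiv:2611.36103, 2026.
6. N. Boumal, V. Voroninski and A. S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math., 73 (2020).
7. E. J. Candès and B. Recht, *Exact matrix completion via convex optimization*, Found. Comput. Math., 9 (2009).
8. A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011).
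9. L. Ding and B. Grimmer, *Revisiting spectral bundle methods: primal-dual (sub)linear convergence rates*, SIAM J. Optim., 33 (2023).
10. L. Ding, H. Lu and J. Yang, *On the local linear convergence of operator splitting methods for conic programming*, arXiv:2608.16054, 2026.
11. L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp and M. Udell, *An optimal-storage approach to semidefinite programming using approximate complementarity*, SIAM J. Optim., 31 (2021).
12. D. Garber, *On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems*, SIAM J. Optim., 31 (2021).
13. D. Garber and A. Kaplan, *Low-rank extragradient methods for scalable semidefinite optimization*, preprint, 2024.
14. D. Garber, T. Livney and S. Sabach, *Faster projection-free augmented Lagrangian methods via weak proximal oracle*, AISTATS, 2023.
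15. P. Jain, R. Meka and I. S. Dhillon, *Guaranteed rank minimization via singular value projection*, NeurIPS, 2010.
16. S. Kang, X. Jiang and H. Yang, *Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity*, arXiv:2503.20142, 2025.
17. H. Liu and R. F. Barber, *Between hard and soft thresholding: optimal iterative thresholding algorithms*, Inf. Inference, 9 (2020).
18. A. D. McRae and R. Y. Zhang, *Sharp recovery and landscape guarantees for the nonconvex matrix LASSO*, arXiv:2604.19381, 2026.
19. I. Waldspurger and A. Waters, *Rank optimality for the Burer–Monteiro factorization*, SIAM J. Optim., 30 (2020).
20. J. Yang and X. Yuan, *Linearized augmented Lagrangian and alternating direction methods for nuclear norm minimization*, Math. Comp., 82 (2013), pp. 301–329.
21. A. Yurtsever, J. A. Tropp, O. Fercoq, M. Udell and V. Cevher, *Scalable semidefinite programming*, SIAM J. Math. Data Sci., 3 (2021).
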